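# Run complexity of algorithm configuration: The other side of dual class approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for algorithm configuration count training instances, but most of the cost lies in *runs*: executions of one parameter setting on one instance. We ask how accurately $T$ runs can estimate the expected performance of each of $K$ settings. We answer this question for every configuration problem, up to logarithmic factors, in terms of its *dual functions*, which describe performance on a fixed instance as the setting varies. The minimax error is the Rademacher complexity of the dual class at sample size $T$, plus a term measuring the cost of recovering one dual function.

This determines the value of approximating the duals by simple functions. Balcan, Sandholm, and Vitercik showed that an $L^p$-approximation guarantees generalization only when $p=\infty$. For runs, every $p\ge1$ helps, and the approximation error puts no floor under the attainable accuracy. For example, if the duals are within $\gamma$ of piecewise-constant functions with $j\geq 3$ pieces, then $\tilde\Theta\big(K/\epsilon+(j+\gamma^{\min\{p,2\}}K)/\epsilon^2\big)$ runs are necessary and sufficient to find an $\epsilon$-optimal setting. Without structure, $\Theta(K/\epsilon^2)$ are needed.

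## 1 Introduction

A solver for a hard problem usually exposes parameters, and the best setting depends on the instances it will meet. A standard way to choose is to sample instances from the application and try candidate settings on them. Learning theory explains how many instances this requires. It says much less about the number of *runs*, meaning executions of one setting on one instance. With $K$ candidates, $O(\epsilon^{-2}\ln K)$ instances suffice to estimate every expected performance to within $\epsilon$. Trying every candidate on every instance multiplies that number by $K$.

One would expect many of these runs to be redundant. Write $f_r(x)$ for the performance of setting $r$ on instance $x$. The functions $f_r$ form the *primal class* $\mathcal F$, and the functions $f_x^*:r\mapsto f_r(x)$ form the *dual class* $\mathcal F^*$ [Assouad, 1983]. Balcan et al. [2020] observed that duals are often close to simple functions. A few runs on an instance should then predict the others.

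Their results also suggest an obstacle. They proved that closeness in $L^\infty$ yields a generalization bound, in which the approximation error appears as an additive floor, and that closeness in $L^p$ for $p<\infty$ yields none in the worst case. A prediction from a few runs is typically accurate only on average, whereas we need an accurate estimate for every setting. So how many runs does a simple, or approximately simple, dual class save?

**Our contributions.** We show that for every dual class, the best error achievable with $T$ runs is

$$\tilde\Theta\Big(\mathrm{Rad}_T(\mathcal F^*)+\max_{m\le T}\frac mT\,a_m(\mathcal F^*)\Big)$$

(Theorem 4.1). Here $\mathrm{Rad}_T$ is worst-case Rademacher complexity, and $a_m$ is the accuracy to which $m$ runs can recover a single dual function. The hidden factors are polylogarithmic in $K$, $T$, and the number of possible performance values. Thus the Rademacher complexity of the dual class plays the role for runs that the primal class's plays for instances.

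For binary performance, accuracy $\epsilon$ takes $\tilde\Theta(Q/\epsilon+d/\epsilon^2)$ runs, where $d$ is the dual VC dimension and $Q$ is the number of runs needed to identify one dual function.

Next, suppose the duals are only known to be within $\gamma$ of a class $\mathcal H$ in $L^p$. Apart from degenerate parameter ranges, the optimal error is

$$\tilde\Theta\Big(\mathrm{Rad}_T(\mathcal H)+\sqrt{\gamma^{\min\{p,2\}}K/T}+K/T\Big)$$

for every $\mathcal H$ (Theorem 4.9). All $p\ge2$ give the same rate, and the rate degrades continuously below $p=2$.

The upper bound needs the approximation to hold only on average over instances and settings. Balcan et al. [2020] asked whether approximations of that kind imply generalization under further assumptions. Our result shows that they save runs with no further assumption.

For piecewise-constant approximations, our procedure takes polynomial time, and it is nearly optimal even if one only wants to select a good setting (Theorem 4.5). Finally, we show that these savings require knowing the simple class (Proposition 4.10).

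**Related research.** Generalization bounds for algorithm configuration [Gupta and Roughgarden, 2017; Balcan et al., 2018, 2020, 2021] count instances. The procedures of Kleinberg et al. [2017] and Weisz et al. [2018] save time by stopping long runs, and treat the settings as unrelated. For unrelated settings, selection takes $\Theta(K/\epsilon^2)$ runs [Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004]. Saad et al. [2023] improve on this using pairwise covariances. We use the structure of the entire dual function, as model-based configurators do heuristically [Hutter et al., 2011].

The closest work is on *parametric integration*, the numerical analysts' name for computing $r\mapsto\mathbb E_x f_r(x)$ from function values. Its randomized complexity is known for particular classes, including smooth functions [Heinrich and Sindambiwe, 1999] and $L^p$-balls [Heinrich, 2023]. We know of no earlier characterization for an arbitrary class of duals. Ours assumes no smoothness, convexity, or symmetry.

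We build on several known techniques. The upper bound uses multilevel Monte Carlo [Heinrich and Sindambiwe, 1999; Giles, 2008] with a random level [Rhee and Glynn, 2015], the regression bound of Srebro et al. [2010], and exponential weights. The lower bound adapts the Fisher information analysis of communication protocols by Barnes et al. [2020]. Its correlation identity is of the kind behind the van Trees inequality [Gill and Levit, 1995] and fingerprinting arguments [Dwork et al., 2015].

## 2 Notation and background

The candidate settings are $[K]=\{1,\dots,K\}$, with $K\ge2$. Each $f_r$ maps instances to $[0,1]$, and smaller values are better. For $u\in\mathbb R^K$, let $\|u\|_p$ be the $L^p$-norm under the uniform *probability* measure on $[K]$. For a probability vector $w$, let $\|u\|_w^2=\sum_r w(r)u(r)^2$.

The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $K$ and $T$, or in $K$ and $1/\epsilon$.

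### 2.1 Problem definition

Instances $x_1,x_2,\dots$ are drawn independently from an unknown distribution $\mathcal D$. Let $\mu(r)=\mathbb E_{x\sim\mathcal D}[f_r(x)]$. A *run* chooses a pair $(i,r)$ and observes $f_r(x_i)$. A *$T$-run procedure* makes at most $T$ runs. It may be randomized and adaptive, and it may revisit instances. It learns about the instances only through runs. We assume $T\ge2$.

If the procedure returns an estimate $\hat\mu$, its *error* is $(\mathbb E\|\hat\mu-\mu\|_\infty^2)^{1/2}$. If it returns a setting $\hat r$, its *regret* is $\mathbb E[\mu(\hat r)]-\min_r\mu(r)$. Minimizing $\hat\mu$ gives regret at most twice the error.

### 2.2 Integer programming algorithm configuration

In the example studied by Balcan et al. [2018, 2020], $x$ is an integer program and $r$ weights two branching rules. The value $f_r(x)$ is the size of the branch-and-bound tree, capped at $\kappa$ and divided by $\kappa$. Performance therefore lies in the grid

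$$I_\kappa=\{0,1/\kappa,\dots,1\}.$$

A run is one call to the solver. In the experiments of Balcan et al. [2020], the duals have up to a few thousand constant pieces but are close to functions with far fewer.

## 3 Dual functions

A run on $x$ reveals one coordinate of $f_x^*\in[0,1]^K$. We may therefore identify an instance with its dual, and a configuration problem with a nonempty set $\mathcal U\subseteq[0,1]^K$ of possible duals.

**Definition 3.1 (Minimax error and regret).** Let $e_T(\mathcal U)$ be the infimum, over $T$-run procedures, of the worst-case error over distributions on $\mathcal U$. Define $\mathrm{reg}_T(\mathcal U)$ in the same way for regret.

We have $\mathrm{reg}_T\le2e_T$. We will describe $e_T$ using two quantities. The first is the Rademacher complexity

$$\mathrm{Rad}_m(\mathcal U)=\sup_{r_1,\dots,r_m}\frac1m\,\mathbb E_\sigma\Big[\sup_{u\in\mathcal U}\sum_{i=1}^m\sigma_iu(r_i)\Big],$$

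where the $\sigma_i$ are independent uniform signs and the settings $r_i$ may repeat. The second concerns a single instance.

**Definition 3.2 (Recovery).** A procedure *recovers $\mathcal U$ to accuracy $a$* if, given runs on any one $u\in\mathcal U$, it returns $y\in[0,1]^K$ with $\|y-u\|_\infty\le a$ with probability at least $2/3$. Let $a_m(\mathcal U)$ be the infimum of the accuracies achievable with $m$ runs, and let

$$A_T(\mathcal U)=\max_{1\le m\le T}\frac mT\,a_m(\mathcal U).$$

Since $a_m\le1/2$ always and $a_m=0$ for $m\ge K$, we have $A_T\le K/T$.

**Definition 3.3 (Neighborhood).** For $\mathcal H\subseteq[0,1]^K$, let

$$\mathcal H^{\gamma,p}=\Big\{u\in[0,1]^K:\inf_{h\in\mathcal H}\|u-h\|_p\le\gamma\Big\}.$$

If $\mathcal G^*$ $(\gamma,p)$-approximates $\mathcal F^*$ in the sense of Balcan et al. [2020], with the uniform measure on $[K]$, then $\mathcal F^*\subseteq(\mathcal G^*)^{\gamma,p}$. We write $q=\min\{p,2\}$. For $u,h\in[0,1]^K$,

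$$\|u-h\|_2^2\le\|u-h\|_p^q.\tag{1}$$

## 4 Run complexity and approximability

Our main result is the following characterization. Section 4.1 gives the upper bound, in a form that allows approximation. Section 4.2 applies it to piecewise-constant functions, and Section 4.3 gives the lower bound.

**Theorem 4.1.** *For every nonempty $\mathcal U\subseteq I_\kappa^K$,*

$$c\left(\frac{\mathrm{Rad}_T(\mathcal U)}{\sqrt{\ln(\kappa+1)}}+A_T(\mathcal U)\right)\le e_T(\mathcal U)\le C\ln^3T\left(\sqrt{\ln K}\,\mathrm{Rad}_T(\mathcal U)+\ln K\cdot A_T(\mathcal U)\right).$$

*The upper bound holds for every nonempty $\mathcal U\subseteq[0,1]^K$.*

**Corollary 4.2.** *Let $\mathcal U\subseteq\{0,1\}^K$ have VC dimension $d\ge1$. Let $Q$ be the least number of runs that identify any $u\in\mathcal U$ with probability at least $2/3$. Then*

$$e_T(\mathcal U)=\tilde\Theta\Big(\min\big\{1,\sqrt{d/T}+Q/T\big\}\Big).$$

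*Proof.* Accuracy below $1/2$ identifies $u$ by rounding. Hence $a_m=1/2$ for $m<Q$ and $a_m=0$ otherwise, so $A_T=\min\{Q-1,T\}/(2T)$. It is standard that $\mathrm{Rad}_T=\Theta(\min\{1,\sqrt{d/T}\})$. ∎

### 4.1 Data-dependent guarantees

In the next theorem, $\mathcal U$ contains the duals and $\mathcal H$ approximates them. One may always take $\mathcal U=[0,1]^K$ and use $A_T\le K/T$.

**Theorem 4.3.** *For all nonempty $\mathcal U,\mathcal H\subseteq[0,1]^K$, there is a $T$-run procedure whose error under any distribution $\mathcal D$ on $\mathcal U$ is at most*

$$C\ln^3T\left[\sqrt{\ln K}\left(\mathrm{Rad}_T(\mathcal H)+\sqrt{\frac{1+K\eta^2}{T}}\right)+\ln K\cdot A_T(\mathcal U)\right],$$

*where $\eta^2=\mathbb E_{x\sim\mathcal D}\inf_{h\in\mathcal H}\|f_x^*-h\|_2^2$. The procedure does not need to know $\eta$.*

**Algorithm for estimating expected performance.** Replace $\mathcal H$ by its closure, which changes neither $\eta$ nor $\mathrm{Rad}_T$. Let $s$ be the least odd integer with $s\ge36\ln T$, and let $n=2^L$ be the largest power of two with $2s^2n\le T$. Set

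$$\Lambda=1+TA_T(\mathcal U),\qquad b=6\Lambda.$$

For $m\le T$ we have $\Lambda/m>a_m(\mathcal U)$, so $m$ runs recover $\mathcal U$ to accuracy $\Lambda/m$.

Given a probability vector $w$, a *sketch of size $m$* of a dual $u$ is computed as follows.

1. Run every setting in $B=\{r:w(r)>1/m\}$. Also run $m$ independent draws from $w$.
2. Fit $\hat h\in\mathcal H$ by least squares to the draws outside $B$. Let $\tilde v$ equal $u$ on $B$ and $\hat h$ elsewhere.
3. Execute an $m$-run recovery procedure of accuracy $\Lambda/m$ independently $s$ times. Let $y$ be the coordinatewise median of the outputs.
4. Return $\tilde v$, with each coordinate clipped to $[y(r)-\Lambda/m,\ y(r)+\Lambda/m]$.

The main procedure performs the following steps for $t=1,\dots,n$.

1. Set $w_t(r)\propto\exp\big(b^{-2}\sum_{i<t}Y_i(r)^2\big)$.
2. Draw a level $\ell=\ell_t$, equal to $k\in[L]$ with probability $2^{-k}$ and equal to $0$ otherwise. If $\ell=0$, set $Y_t=0$.
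3. If $\ell\ge1$, take a fresh instance. Using $w_t$, compute independent sketches $v_\ell$ and $v_{\ell-1}$ of sizes $2^\ell$ and $2^{\ell-1}$, with the convention $v_0=0$. Let $Y_t$ be $2^\ell(v_\ell-v_{\ell-1})$, clipped coordinatewise to $[-b,b]$.

It returns $\frac1n\sum_tY_t$, clipped to $[0,1]^K$. If it is about to exceed $T$ runs, it stops and returns $0$.

*Proof sketch of Theorem 4.3.* The differences between sketches telescope, so each $Y_t$ is nearly unbiased at every setting, however poor the fit is. The squared error of a sketch decays like $1/m$, which offsets the rarity of large sketches. This bounds the second moment of $Y_t$, but only on average under $w_t$. The weights turn that average bound into a uniform one by directing runs to the settings whose estimates have fluctuated most. The full proof is in Appendix B.1. ∎

When $\mathcal U=[0,1]^K$, the same proof works with $\Lambda=K$ and gives the bound with $K/T$ in place of $A_T$. Recovery is then trivial: return the constant $1/2$ if $m<K$, and run every setting otherwise.

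**Remark 4.4.** The procedure can be applied to the uniform distribution on a training set of $N$ instances. This adds only the generalization error of that training set, because the empirical version of $\eta^2$ has expectation $\eta^2$. Bounds on instances and bounds on runs can therefore be attained together.

### 4.2 Optimal guarantees for piecewise-constant approximations

Let $\mathcal H_j$ consist of the functions $[K]\to[0,1]$ that are piecewise constant with at most $j$ pieces. This is the approximating class in the integer programming example. The mean $\mu$ need not have few pieces, since an average of three-piece functions can have $K$ of them.

**Theorem 4.5.** *Let $3\le j\le K\le T$, $\gamma\in[0,1]$, and $p\in[1,\infty]$. Both $e_T(\mathcal H_j^{\gamma,p})$ and $\mathrm{reg}_T(\mathcal H_j^{\gamma,p})$ are*

$$\tilde\Theta\left(\sqrt{\frac{j+\gamma^qK}{T}}+\frac KT\right).$$

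*The upper bound is attained in time polynomial in $K$ and $T$.*

*Proof.* After rounding values to $I_T$, the class $\mathcal H_j$ has at most $T^{j-1}(T+1)^j$ restrictions to any $T$ settings. Massart's finite class lemma gives $\mathrm{Rad}_T(\mathcal H_j)\le C\sqrt{j\ln T/T}$. The upper bound follows from Theorem 4.3 with $\mathcal U=[0,1]^K$ and Equation (1). The least squares fit can be computed by the usual dynamic program over breakpoints.

The lower bound uses Lemma B.4 in Appendix B.2. Part (a), with $\alpha=1$ and $k=j-1$, gives $c\sqrt{j/T}$. Part (b) gives $cK/T$. Part (c) gives $c\sqrt{\gamma^qK/T}$ unless $p<2$ and $\gamma^pK<1$, in which case this term is dominated by the first. ∎

At $T=K$, Lemma B.4(b) gives regret at least $1/16$. So for $\epsilon<1/32$, the number of runs needed for either task is

$$\tilde\Theta\left(\frac K\epsilon+\frac{j+\gamma^qK}{\epsilon^2}\right).$$

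For example, if $K=1/\epsilon$, $j=O(1)$, and the duals are approximated to within $\sqrt\epsilon$ in $L^2$, then $\tilde O(\epsilon^{-2})$ runs suffice. Up to logarithms, all $K$ settings are evaluated for the price of one, although the approximation error is much larger than $\epsilon$.

The term $K/\epsilon$ also shows that no finite budget can search a continuum of settings, even when the duals have three pieces. A natural remedy is to sample the candidates from a prior.

**Corollary 4.6.** *Let $\mathcal F$ and $\mathcal G$ be $[0,1]$-valued classes indexed by an arbitrary parameter space with a prior $\mathcal P$. Suppose that*

$$\mathbb E_{x\sim\mathcal D,\,r\sim\mathcal P}|f_x^*(r)-g_x^*(r)|\le\gamma.$$

*Draw $K$ candidates from $\mathcal P$. A $T$-run procedure that knows only the set $\mathcal G^*$ can select a candidate whose expected regret against the best of the $K$ is*

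$$\tilde O\Big(\mathrm{Rad}_T(\mathcal G^*)+\sqrt{(1+\gamma K)/T}+K/T\Big).$$

*Proof.* Apply Theorem 4.3 with $\mathcal H$ equal to the restriction of $\mathcal G^*$ to the candidates. Over the draw of the candidates, $\mathbb E[\eta^2]\le\gamma$. Now use Jensen's inequality. ∎

For instance, let $\mathcal G^*$ consist of averages of axis-aligned regression trees on $\mathbb R^d$, each with at most $j$ leaves and values in $[0,1]$. Rounded trees have $(dT)^{O(j)}$ restrictions to $T$ points, and averaging does not increase Rademacher complexity. Hence $\mathrm{Rad}_T(\mathcal G^*)\le C\sqrt{j\ln(dT)/T}$, regardless of the number of trees in the forest.

### 4.3 Run complexity lower bound

Lower bounds for unrelated settings use the fact that a run says nothing about the other settings. In a general dual class, one run may be informative about all of them. Our argument uses only that a run has at most $\kappa+1$ outcomes.

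**Theorem 4.7.** *For every nonempty $\mathcal U\subseteq I_\kappa^K$,*

$$e_T(\mathcal U)\ge\frac{\mathrm{Rad}_T(\mathcal U)}{\sqrt{\pi(1+2\ln(\kappa+1))}}\qquad\text{and}\qquad e_T(\mathcal U)\ge\frac{A_T(\mathcal U)}{21}.$$

*Proof.* Fix a $T$-run procedure with worst-case error at most $e$, where $e>0$. We may assume that its output lies in $[0,1]^K$. By relabeling instances in order of first use, we may also assume that it uses only the first $T$ of them.

*The Rademacher term.* Let $r_1,\dots,r_T$ attain $\mathrm{Rad}_T(\mathcal U)$, and write $Pu=(u(r_1),\dots,u(r_T))$. For $z\in\mathbb R^T$, let $u_z\in\mathcal U$ maximize $\langle z,Pu\rangle$, with ties broken in a fixed order. We write $|\cdot|$ for the Euclidean norm.

Draw independent standard Gaussian vectors $\theta,\zeta_1,\dots,\zeta_T\in\mathbb R^T$. Let $z_i=\theta+\zeta_i$, and let instance $i$ have dual $u_{z_i}$. Given $\theta$, these duals are independent draws from a distribution on $\mathcal U$. Call its mean $\mu_\theta$. We can fix the procedure's internal randomness so that $\mathbb E\|\hat\mu-\mu_\theta\|_\infty^2\le e^2$, where the expectation includes $\theta$.

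Let $\xi=\sum_i\zeta_i-\theta$. Its covariance with each $z_i$ is zero. Since all these vectors are jointly Gaussian, $\xi$ is independent of $(z_1,\dots,z_T)$, and hence of $\hat\mu$. Using also $\mathbb E[\xi\mid\theta]=-\theta$ and $\mathbb E[\theta\mid z_1]=z_1/2$, we get

$$\mathbb E\langle\xi,P(\hat\mu-\mu_\theta)\rangle=\mathbb E\langle\theta,Pu_{z_1}\rangle=\frac12\,\mathbb E\max_{u\in\mathcal U}\langle z_1,Pu\rangle\ge\frac{T\,\mathrm{Rad}_T(\mathcal U)}{\sqrt\pi}.\tag{2}$$

The last step is Jensen's inequality over the magnitudes of the coordinates of $z_1$, each of which has mean $2/\sqrt\pi$.

Let $\Pi$ be the sequence of observed outcomes, and let $M=\mathbb E[\sum_i\zeta_i\mid\theta,\Pi]$. Since $\hat\mu-\mu_\theta$ is a function of $(\theta,\Pi)$, we may replace $\xi$ by $M-\theta$ on the left of Equation (2). Lemma B.5 in Appendix B.3 shows that $\mathbb E|M|^2\le2T\ln(\kappa+1)$. Moreover, $\mathbb E[M\mid\theta]=0$, so

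$$\mathbb E|M-\theta|^2\le T(1+2\ln(\kappa+1)).$$

We also have $\mathbb E|P(\hat\mu-\mu_\theta)|^2\le Te^2$. By Cauchy–Schwarz, the left side of Equation (2) is at most $Te\sqrt{1+2\ln(\kappa+1)}$. This proves the first bound.

*The recovery term.* We use a direct-sum embedding. Fix $1\le m\le T$ and let $k=\lceil6T/m\rceil\le7T/m$. Let $\nu$ be any distribution on $\mathcal U$, and suppose we must recover an unknown $u\sim\nu$.

Choose $J\in[k]$ uniformly, set $u_J=u$, and draw the other entries of a list $u_1,\dots,u_k$ independently from $\nu$. Simulate the procedure on the uniform distribution over this list by giving each instance an independent uniform index. Only instances with index $J$ require real runs. Return $k\hat\mu-\sum_{i\ne J}u_i$, clipped to $[0,1]^K$.

By Markov's inequality, the output is within $3ke$ of $u$ except with probability $1/9$. The index $J$ is independent of the list and of the simulated execution. The expected number of real runs is therefore at most $T/k\le m/6$, and stopping after $m$ of them adds at most $1/6$ to the failure probability.

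Thus, for every $\nu$, some deterministic $m$-run procedure achieves accuracy $3ke$ with $\nu$-probability at least $2/3$. Such procedures have finitely many success patterns in $\{0,1\}^{\mathcal U}$. By the minimax theorem, a mixture of them succeeds with probability at least $2/3$ on every $u$. Hence $a_m\le3ke\le21Te/m$. ∎

**Remark 4.8.** The dependence on $\kappa$ cannot be removed. For $z\in\{0,1\}^K$, consider the dual $r\mapsto z_r/2+\sum_kz_k2^{-k-1}$, so that $\kappa=2^{K+1}$. One run reveals $z$, which gives $e_K=O(\sqrt{\ln K/K})$. However, $\mathrm{Rad}_K\ge1/4-1/(2\sqrt K)$.

Theorem 4.7 implies that our use of the approximating class is nearly optimal, whatever that class is.

**Theorem 4.9.** *Let $\mathcal H\subseteq[0,1]^K$ be nonempty, $\gamma\in(0,1]$, and $T\ge K$. Suppose that either $1\le p<\infty$ and $\gamma^pK\ge1$, or $2\le p\le\infty$ and $T\ge K/\gamma^2$. Then*

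$$e_T(\mathcal H^{\gamma,p})=\tilde\Theta\left(\mathrm{Rad}_T(\mathcal H)+\sqrt{\frac{\gamma^qK}{T}}+\frac KT\right).$$

The proof is in Appendix B.3. The condition $\gamma^pK\ge1$ says that the approximation may be entirely wrong at one setting.

**Unknown classes.** A generalization bound benefits from a simple class whether or not the configurator knows it. Saving runs is different. With $T=K^2$ runs, trying every setting on every instance gives error $\tilde O(K^{-1/2})$. Knowing a dual class of constant VC dimension improves this to $\tilde O(K^{-1})$ by Corollary 4.2. Merely knowing that such a class exists can lose almost all of the improvement.

**Proposition 4.10.** *Fix an integer $k\ge8$, let $K$ be sufficiently large, and let $T=K^2$. For every $T$-run procedure, there is a class $\mathcal U\subseteq\{0,1\}^K$ of VC dimension less than $2k$, and a distribution on it, under which the procedure has error at least $cK^{-1/2-4/k}$.*

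The proof is in Appendix B.4.

## 5 Conclusions

We determined, up to logarithmic factors, the accuracy that a budget of runs can buy in any black-box configuration problem. It is governed by the Rademacher complexity of the dual class and the cost of recovering one dual function. Approximations that are too weak to imply generalization can still remove most of the runs.

The logarithmic gaps remain open. Also, our general characterization concerns estimating every setting's performance. Selecting a good setting is equally hard for piecewise-constant approximations, but it can be easier for other classes, such as those in which one setting always wins. We leave a characterization of $\mathrm{reg}_T(\mathcal U)$ for every $\mathcal U$ to future research.

## A Learning theory background

Let $\rho_m(\mathcal H)$ be defined like $\mathrm{Rad}_m(\mathcal H)$, but with an absolute value around the sum. The following is Theorem 1 of Srebro et al. [2010] for the squared loss, with its cross terms bounded by the AM–GM inequality.

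**Theorem A.1.** *Let $\mathcal H$ be a class of $[0,1]$-valued functions, and draw $m\ge2$ independent examples from a distribution with labels in $[0,1]$. Let $\mathcal L$ and $\hat{\mathcal L}$ denote the expected and empirical squared loss. For $\delta\in(0,1/2]$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathcal L(h)\le2\hat{\mathcal L}(h)+C\Big(\rho_m(\mathcal H)^2\ln^3m+\frac{\ln(1/\delta)}m\Big).$$

**Lemma A.2.** *For nonempty $\mathcal H\subseteq[0,1]^K$ and $m\le T$, we have $\sqrt m\,\rho_m(\mathcal H)\le1+4\sqrt T\,\mathrm{Rad}_T(\mathcal H)$.*

*Proof.* Fix $h_0\in\mathcal H$. The suprema over $h$ of $\pm\sum_i\sigma_i(h-h_0)(r_i)$ are both nonnegative, so their sum bounds the supremum of the absolute value. Since $\mathbb E|\sum_i\sigma_ih_0(r_i)|\le\sqrt m$, this gives $\rho_m\le2\,\mathrm{Rad}_m+m^{-1/2}$.

Next, take $m$ settings attaining $\mathrm{Rad}_m$ and repeat each $k=\lfloor T/m\rfloor\ge T/(2m)$ times. Pad the list to length $T$. A sum of $k$ signs is symmetric and has expected magnitude at least $\sqrt{k/2}$ by Khintchine's inequality. Apply Jensen's inequality over these magnitudes and the padding signs. It gives $T\,\mathrm{Rad}_T\ge\sqrt{k/2}\cdot m\,\mathrm{Rad}_m$, so $\sqrt m\,\mathrm{Rad}_m\le2\sqrt T\,\mathrm{Rad}_T$. ∎

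## B Additional details about run complexity and approximability (Section 4)

### B.1 Proofs about data-dependent guarantees (Section 4.1)

If $T<4s^2$, then $T$ is bounded by an absolute constant and Theorem 4.3 is trivial. We therefore assume $n\ge2$. For a sufficiently large constant $C_0$, define

$$W(u)=2K\min_{h\in\mathcal H}\|u-h\|_2^2+C_0\ln^3T\,\big(1+T\,\mathrm{Rad}_T(\mathcal H)^2\big)\ge1.$$

**Lemma B.1.** *Let $u\in\mathcal U$, let $w$ be a probability vector, and let $2\le m\le T$. A sketch $v$ of size $m$ uses at most $(s+2)m$ runs, lies in $[0,1]^K$, and satisfies*

$$\Pr\big[\|v-u\|_\infty>2\Lambda/m\big]\le T^{-2},\qquad\mathbb E\|v-u\|_w^2\le W(u)/m.$$

*Proof.* The run count holds because $|B|<m$. Each $v(r)$ lies between $\tilde v(r)$ and $y(r)$, and hence in $[0,1]$.

Apply Theorem A.1 to the class $\{h\mathbf 1_{B^c}:h\in\mathcal H\}$, with inputs drawn from $w$ and labels given by $u\mathbf 1_{B^c}$. By Jensen's inequality, this class has $\rho_m$ at most $\rho_m(\mathcal H)$. Its expected loss is

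$$\mathcal L(h)=\sum_{r\notin B}w(r)(h(r)-u(r))^2\le\frac Km\|h-u\|_2^2.$$

We have $\|\tilde v-u\|_w^2=\mathcal L(\hat h)$ and $\mathbb E\hat{\mathcal L}(\hat h)\le\min_h\mathcal L(h)$. Integrating the tail bound in Theorem A.1 and using Lemma A.2 gives

$$\mathbb E\|\tilde v-u\|_w^2\le\frac{2K}m\min_{h\in\mathcal H}\|h-u\|_2^2+\frac{C\ln^3T}{m}\big(1+T\,\mathrm{Rad}_T(\mathcal H)^2\big).$$

By Hoeffding's inequality, more than half of the $s$ recoveries succeed, except with probability $e^{-s/18}\le T^{-2}$. When they do, $\|y-u\|_\infty\le\Lambda/m$. Each clipping interval then contains $u(r)$, so clipping increases no coordinate's error and ensures $\|v-u\|_\infty\le2\Lambda/m$. The exceptional event adds at most $T^{-2}\le1/m$ to the expected squared error. ∎

Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. For now, we ignore the rule that stops the procedure at $T$ runs.

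**Lemma B.2.** *Let $V=6L\,\mathbb E_{x\sim\mathcal D}W(f_x^*)$. In every round,*

$$\|\mathbb E_{t-1}Y_t-\mu\|_\infty\le b/n\qquad\text{and}\qquad\mathbb E_{t-1}\|Y_t\|_{w_t}^2\le V.$$

*Proof.* Condition on the past and on the dual $u$ of the fresh instance. Without the clipping to $[-b,b]$, the expectation of $Y_t$ would be $\sum_{\ell=1}^L\mathbb E[v_\ell-v_{\ell-1}]=\mathbb Ev_L$. By Lemma B.1, this is within $2\Lambda/n+T^{-2}$ of $u$ in every coordinate.

Clipping never occurs at level $1$. At a level $\ell\ge2$, except with probability $2T^{-2}$,

$$2^\ell\|v_\ell-v_{\ell-1}\|_\infty\le2\Lambda+4\Lambda=b.$$

In the exceptional case, clipping changes each coordinate by at most $2^\ell$. Level $\ell$ has probability $2^{-\ell}$, so the total bias is at most $2\Lambda/n+(2L+1)T^{-2}\le b/n$.

The bound $\mathbb E\|v_\ell-u\|_{w_t}^2\le2^{-\ell}W(u)$ holds for $\ell\ge1$ by Lemma B.1, and for $\ell=0$ because $W(u)\ge1$. Therefore

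$$\mathbb E\|Y_t\|_{w_t}^2\le\sum_{\ell=1}^L2^\ell\,\mathbb E\|v_\ell-v_{\ell-1}\|_{w_t}^2\le\sum_{\ell=1}^L\big(2W(u)+4W(u)\big)=6LW(u).$$

Both claims follow by averaging over $u$, which is independent of the past. ∎

**Lemma B.3.** *Let $\delta\in(0,1)$ and $\tau=\ln(3K/\delta)$. With probability at least $1-\delta$,*

$$\Big\|\frac1n\sum_{t=1}^nY_t-\mu\Big\|_\infty\le3\sqrt{\frac{V\tau}n}+\frac{4b\tau}n.$$

*Proof.* Let $S_t(r)=\sum_{i\le t}Y_i(r)^2$ and $\Phi_t=\sum_r\exp(S_t(r)/b^2)$. Since $e^y\le1+2y$ on $[0,1]$, the choice of $w_t$ and Lemma B.2 give

$$\mathbb E_{t-1}\Phi_t\le\Phi_{t-1}\big(1+2b^{-2}\,\mathbb E_{t-1}\|Y_t\|_{w_t}^2\big)\le\Phi_{t-1}\exp(2V/b^2).$$

We have $\Phi_0=K$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\max_rS_n(r)\le2nV+b^2\tau.\tag{3}$$

Let $\lambda=\min\{1/(2b),\sqrt{\tau/(2nV)}\}$. For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ [Cesa-Bianchi et al., 2007]. Hence, for either sign,

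$$\mathbb E_{t-1}\exp\big(\pm\lambda Y_t(r)-\lambda^2Y_t(r)^2\big)\le1\pm\lambda\,\mathbb E_{t-1}Y_t(r)\le\exp\big(\pm\lambda\mu(r)+\lambda b/n\big).$$

Iterate over $t$, apply Markov's inequality, and take a union bound over $r$ and both signs. With probability at least $1-2\delta/3$, every $r$ satisfies

$$\Big|\frac1n\sum_tY_t(r)-\mu(r)\Big|\le\frac bn+\frac{\lambda S_n(r)}n+\frac{\tau}{\lambda n}.$$

Under Equation (3), the second term is at most $\sqrt{2V\tau/n}+b\tau/(2n)$. The third is at most $\sqrt{2V\tau/n}+2b\tau/n$. Since $\tau\ge1$, the lemma follows. ∎

*Proof of Theorem 4.3.* We first check the budget. Let $Z_t=2^{\ell_t}/n$ if $\ell_t\ge1$, and $Z_t=0$ otherwise. Round $t$ uses at most $\frac32(s+2)nZ_t\le2snZ_t$ runs. Since $2s^2n\le T$, the procedure stops early only if $\sum_tZ_t>s$.

The $Z_t$ are independent, lie in $[0,1]$, and have total mean $L$. Hence $\mathbb E\exp(\sum_tZ_t)\le e^{2L}$, and the probability of stopping early is at most $e^{2L-s}\le T^{-2}$. This adds at most $T^{-2}$ to the squared error.

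Integrating the tail bound of Lemma B.3 now bounds the error by

$$C\Big(\sqrt{V\ln K/n}+b\ln K/n\Big).$$

Substitute

$$n\ge\frac{cT}{\ln^2T},\qquad b=6(1+TA_T(\mathcal U)),\qquad V\le C\ln^4T\,\big(1+K\eta^2+T\,\mathrm{Rad}_T(\mathcal H)^2\big).$$

This gives the claimed bound plus a term $C\ln^2T\cdot(\ln K)/T$. If $\ln K\le T$, the extra term is absorbed because $(\ln K)/T\le\sqrt{(\ln K)/T}$. Otherwise the theorem is trivial, since the error is at most $1$. ∎

*Proof of Theorem 4.1.* The lower bound is Theorem 4.7. For the upper bound, let $D=\max_r\big(\sup_uu(r)-\inf_uu(r)\big)$. If $D=0$, then $e_T=0$. Otherwise, subtract $\inf_uu(r)$ from each coordinate $r$ and divide by $D$. This divides each of $e_T$, $\mathrm{Rad}_T$, and $A_T$ by $D$, so we may assume $D=1$.

Repeating a setting that attains $D$ gives $\mathrm{Rad}_T(\mathcal U)\ge\frac1{2T}\mathbb E|\sum_{i\le T}\sigma_i|\ge1/\sqrt{8T}$. Now apply Theorem 4.3 with $\mathcal H=\mathcal U$ and $\eta=0$. ∎

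### B.2 Proofs about piecewise-constant approximations (Section 4.2)

Let $\mathbf 1$ be the all-ones vector. Part (a) below is the standard bandit argument [Auer et al., 2002].

**Lemma B.4.** *Let $T\ge K$.*

*(a) If $2\le k\le K$, $\alpha\in[0,1]$, and $\mathcal U$ contains $\mathbf 1-\alpha\mathbf 1_S$ for all $S\subseteq[k]$, then $\mathrm{reg}_T(\mathcal U)\ge\frac\alpha{32}\sqrt{k/T}$.*

*(b) If $\mathcal U$ contains $\mathbf 1$ and every $\mathbf 1-\mathbf 1_{\{r\}}$, then $\mathrm{reg}_T(\mathcal U)\ge K/(16T)$.*

*(c) If $\gamma\in[0,1]$ and either $p\ge2$ or $\gamma^pK\ge1$, then $\mathrm{reg}_T(\{\mathbf 1\}^{\gamma,p})\ge\frac1{64}\sqrt{\gamma^qK/T}$.*

*Proof.* Let $T_r$ be the number of runs of setting $r$.

(a) Let $\Delta=\frac18\sqrt{k/T}$. Under $\mathcal D_0$, include each element of $[k]$ in $S$ independently with probability $1/2$. Under $\mathcal D_r$, raise the probability for $r$ to $1/2+\Delta$.

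Distinct runs have independent outcomes. By the chain rule, the Kullback–Leibler divergence between the executions under $\mathcal D_0$ and $\mathcal D_r$ is at most $4\Delta^2\,\mathbb E_0T_r$. Pinsker's and Jensen's inequalities give

$$\frac1k\sum_{r=1}^k\Pr\nolimits_r[\hat r=r]\le\frac1k+\sqrt{2\Delta^2T/k}\le\frac34.$$

Under $\mathcal D_r$, any output other than $r$ loses at least $\alpha\Delta$.

(b) Let $\Delta=K/(4T)$. Under $\mathcal D_r$, the dual is $\mathbf 1-\mathbf 1_{\{r\}}$ with probability $\Delta$ and $\mathbf 1$ otherwise. Fix the procedure's randomness, and count $T_r$ along the execution in which every outcome is $1$. Under $\mathcal D_r$, the procedure departs from this execution with probability at most $\Delta T_r$. Averaged over $r$, it therefore outputs $r$ with probability at most $1/K+\Delta T/K\le3/4$. Any other output loses $\Delta$.

(c) If $p\ge2$, use (a) with $\alpha=\gamma$ and $k=K$. Otherwise use $\alpha=1/2$ and $k=\min\{K,\lfloor2\gamma^pK\rfloor\}$. Then $k\ge\max\{2,\gamma^pK\}$ and $\alpha^pk/K\le\gamma^p$, as required. ∎

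### B.3 Proofs about the run complexity lower bound (Section 4.3)

**Lemma B.5.** *In the proof of Theorem 4.7, $\mathbb E|M|^2\le2T\ln(\kappa+1)$.*

*Proof.* Condition on $\theta$ throughout. The procedure is deterministic, so the event that the first $t$ outcomes take given values is a product set $E_1\times\dots\times E_T$ in the variables $(\zeta_1,\dots,\zeta_T)$. Each run refines only the factor of the instance it uses.

Let $M_{i,t}$ be the conditional mean of $\zeta_i$ given the first $t$ outcomes. It equals $\mathbb E[\zeta_i\mid\zeta_i\in E_i]$. For each $i$ this is a martingale starting at zero, and at most one of these martingales moves at each step. They are therefore orthogonal, and

$$\mathbb E|M|^2=\sum_i\mathbb E|M_{i,T}|^2.$$

For a standard Gaussian vector $\zeta$, an event $E$ of positive probability, and $y=\mathbb E[\zeta\mid E]$, Jensen's inequality gives

$$e^{|y|^2}\le\mathbb E\big[e^{\langle y,\zeta\rangle}\mid E\big]\le e^{|y|^2/2}/\Pr[E].$$

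Thus $|y|^2\le2\ln(1/\Pr[E])$. Applying this to each final factor yields

$$\mathbb E|M|^2\le2\,\mathbb E\ln\frac1{\prod_i\Pr[E_i]}.$$

The product is the probability of the observed sequence $\Pi$, so the right side is twice the entropy of $\Pi$. There are at most $(\kappa+1)^T$ such sequences. ∎

*Proof of Theorem 4.9.* The upper bound follows from Theorem 4.3 and Equation (1).

For the lower bound, fix $h\in\mathcal H$ and choose signs $d_r$ with $h(r)+d_r/2\in[0,1]$. The known coordinatewise affine map

$$u(r)\mapsto h(r)+d_r\,\frac{1-u(r)}2$$

sends $\{\mathbf 1\}^{\gamma,p}$ into $\mathcal H^{\gamma,p}$ and halves distances. Hence

$$e_T(\mathcal H^{\gamma,p})\ge\tfrac12e_T(\{\mathbf 1\}^{\gamma,p})\ge\tfrac14\mathrm{reg}_T(\{\mathbf 1\}^{\gamma,p}).$$

By Lemma B.4(c), this is at least $c\sqrt{\gamma^qK/T}$. It is also at least $cK/T$. Under the first hypothesis, this follows from Lemma B.4(b). Under the second, $K/T\le\sqrt{\gamma^2K/T}$.

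Finally, let $\mathcal H'$ be $\mathcal H$ rounded to $I_T$. Either hypothesis implies $\gamma\ge1/T$, so $\mathcal H'\subseteq\mathcal H^{\gamma,p}$. Theorem 4.7 gives

$$e_T(\mathcal H^{\gamma,p})\ge\frac{c\,\mathrm{Rad}_T(\mathcal H')}{\sqrt{\ln T}}\ge\frac{c\,(\mathrm{Rad}_T(\mathcal H)-1/T)}{\sqrt{\ln T}}.$$

The loss of $1/T$ is covered by the lower bound $cK/T$. ∎

### B.4 Unknown classes

*Proof of Proposition 4.10.* Let $\alpha=K^{-8/k}$ and $\Delta=\frac18\sqrt{\alpha/K}$. Since $k\ge8$, we have $1/(8K)\le\Delta\le\alpha/8$.

Choose $r^*\in[K]$ uniformly. Draw a list of $K^5$ independent binary vectors with independent coordinates, each of mean $\alpha$, except that coordinate $r^*$ has mean $\alpha+\Delta$. Let $\mathcal U$ be the set of listed vectors, and let $\mathcal D$ be uniform on the list.

The probability that some $k$ listed vectors all equal $1$ on some $k$ coordinates is at most

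$$K^{6k}(2\alpha)^{k^2}=2^{k^2}K^{-2k}=o(1).$$

A shattered set of size $2k$ would produce such vectors. By Hoeffding's inequality, with probability $1-o(1)$ every coordinate's average over the list is within $\Delta/4$ of its expectation. So with probability $1-o(1)$, the list is *good*: its VC dimension is less than $2k$, and $\mu(r^*)$ exceeds every other $\mu(r)$ by at least $\Delta/2$.

We may assume that the procedure uses only the first $T$ instances. Except with probability $T^2/K^5=1/K$, these come from distinct positions in the list. In that case, averaging over the list, they are independent draws from the product distribution.

We can therefore argue as in Lemma B.4(a). For large $K$, the divergence between Bernoulli variables of means $\alpha$ and $\alpha+\Delta$ is at most $2\Delta^2/\alpha$. Hence $\arg\max_r\hat\mu(r)$ equals $r^*$ with probability at most

$$\frac2K+\sqrt{\frac{\Delta^2T}{\alpha K}}=\frac18+o(1).$$

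On a good list, missing $r^*$ forces $\|\hat\mu-\mu\|_\infty\ge\Delta/4$. So on some good list, this happens with probability at least $1/2$. The error on that list is at least $\Delta/8=K^{-1/2-4/k}/64$. ∎
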